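\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
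\newcommand{\cS}{\mathcal{S}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{trace}

\title{\bfseries A Converse to Willems' Dissipativity Theorem for
Reachable Cone-Preserving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\bigskip

\begin{abstract}
Willems showed that a controllable linear system which is dissipative for a
quadratic supply rate has a nonnegative quadratic storage function. Such a
function is linear in the second moment of the state. We ask which
cone-preserving systems share this property. We consider finite-dimensional,
time-invariant, continuous-time systems on an arbitrary proper cone, for which
the zero input is admissible and some interior state is reachable from the
origin.

We prove that three properties are equivalent: every continuous time-varying
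linear supply rate for which the system is strictly dissipative admits a
nonnegative linear storage function; the corresponding required supplies are
linear; the system is a superposition of noninteracting scalar systems and of
one linear-quadratic system on a Euclidean Jordan algebra. In particular the
state cone must be homogeneous and self-dual, and every such cone occurs.
Among reachable Hermitian matrix-valued systems of order at least two, only
the second-moment equations of noise-free linear systems qualify.

For constant supply rates, we prove that the cone is again homogeneous and
self-dual if the infinite-horizon required supply is linear for every positive
state weight, provided that no input produces a nonzero velocity at the zero
state.
\end{abstract}

\section{Introduction}

Many control problems become linear once they are written on a convex cone.
The second moment of the state of a linear system, with or without
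multiplicative noise, obeys a linear equation on the cone of positive
semidefinite matrices, and quadratic costs are linear functions of
it~\cite{Rantzer,Bamieh}. Positive systems have the same form on the
orthant~\cite{Haddad}. One would therefore like to know how much of
linear-quadratic (LQ) theory follows from convexity and cone invariance alone.

For optimal control, Pates and Rantzer~\cite{Pates} isolated a condition under
which the Bellman equation on a proper cone has a linear solution. It amounts
to the existence of an abstract Schur complement, and it covers both the LQ
regulator and a class of problems for positive systems. A risk-sensitive
version is studied in~\cite{AlAhdab}, and systems on symmetric cones are
analyzed in~\cite{Papusha}. Vladu, Megretski and Rantzer~\cite{Vladu} relate
integral linear constraints on general cones to conic inequalities, in the
manner of the Kalman--Yakubovich--Popov lemma.

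Dissipativity in the sense of Willems~\cite{Willems} involves two further
requirements. The extracted supply must be bounded at \emph{every} terminal
time, and the storage function must be \emph{nonnegative}. For a controllable
linear system and a quadratic supply rate, the required supply is a quadratic
form. Dissipativity is therefore equivalent to a linear matrix inequality
(LMI) with a positive semidefinite unknown, whatever the signature of the
supply rate.

Briat~\cite{Briat} recently formulated optimal control and dissipativity, with
time-varying and indefinite supply rates, for linear systems whose state is a
positive semidefinite Hermitian matrix. The storage functions there are linear
in the state, and so are the available storage and the required supply
\cite[Prop.~5.5(d)]{Briat}. That paper closes by suggesting that its results,
including those on dissipativity, carry over to cone-preserving systems on any
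proper cone.

Which cones and which systems actually support such a theory does not seem to
have been determined. The cones that appear in the answer are the symmetric,
that is, homogeneous and self-dual, ones. By the Koecher--Vinberg theorem they
are the cones of squares of Euclidean Jordan algebras~\cite{FK}. They have
also been characterized by the existence of a gauge-reversing
map~\cite{Walsh,Roelands}. Closest to the geometric part of our argument are
the work on quadratic vector fields on Siegel domains~\cite{KMO,Rothaus} and
the Liouville theorem for Jordan algebras~\cite{Bertram}. Quadratic maps of the
same kind are the diffusion coefficients of affine processes~\cite{Cuchiero}.

The present paper answers this question for time-invariant continuous-time
systems that admit the zero input and can reach an interior state from the
origin. We show that the linear storage test is exact for all strictly
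dissipative continuous time-varying supply rates if and only if the system
consists of noninteracting scalar systems and of an LQ system on a Euclidean
Jordan algebra (Corollary~\ref{cor:equiv}). The cone is only assumed to be
proper. Its symmetry, and the quadratic form of the Riccati equation, are
consequences of the exactness of the test for a single system.

The dissipativity part of the extension proposed in~\cite{Briat}, understood
with all terminal times, thus fails for \emph{every} such system on a
nonsymmetric cone. On the Hermitian cone of order at least two, it fails for
every such system other than the noise-free ones
(Corollary~\ref{cor:herm}). On the other hand, each symmetric cone, including
the Lorentz cones and the exceptional octonionic cone, carries a system for
which it holds. For constant supply rates we prove a companion result under an
additional assumption on the inputs (Theorem~\ref{th:inf}).

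The idea of the proof is that the maximum of two storage functions is a
storage function. If the linear test is exact, this maximum lies below a
linear one. This produces a Schur complement and a Riccati equation whose flow
preserves the order in both directions of time. On a nonsymmetric cone, every
concave equation of this kind has an uncontrollable mode.

Section~\ref{sec:prelim} fixes the notation and the system class.
Section~\ref{sec:fields} contains the geometric results.
Section~\ref{sec:diss} treats dissipativity on finite and infinite horizons,
and Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The spaces $\UU$ and $\VV$ are real and finite-dimensional. Their inner
products only serve to identify them with their duals, and may be changed when
convenient. A cone is \emph{proper} if it is closed, convex, pointed and has
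nonempty interior. We fix a proper \emph{state-input cone} $\cK\subset\UU$ and
a proper \emph{state cone} $\cC\subset\VV$.

The symbols $\succeq$ and $\succ$ always refer to the \emph{dual} cones
$\cK^*$, $\cC^*$ and to their interiors. We fix $Z\succ0$ in $\UU$ and
$e\succ0$ in $\VV$. A pair $(a,x)\in\cC^*\times\cC$ is \emph{complementary} if
$\ip{a}{x}=0$. A $\VV$-valued map $R$ is \emph{concave} if $\ip{R(\cdot)}{x}$
is concave for every $x\in\cC$. A concave map on an open convex set is locally
Lipschitz.

The cone $\cC$ is a direct sum of irreducible cones in a unique way. We group
them as
\begin{equation}\label{eq:factors}
  \cC=\cC_0\oplus\cC_1\oplus\dots\oplus\cC_k,\qquad
  \VV=\VV_0\oplus\VV_1\oplus\dots\oplus\VV_k,
\end{equation}
where $\cC_1,\dots,\cC_k$ are all the one-dimensional factors, called the
\emph{ray factors}. We take this decomposition to be orthogonal.

\subsection{Order lemmas}

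\begin{lemma}[Penalization]\label{lem:pen}
Let $L,L'\in\UU$ with $L'\succeq0$. If $\ip{L}{X}>0$ for all nonzero
$X\in\cK$ with $\ip{L'}{X}=0$, then $L+\lambda L'\succ0$ for all large
$\lambda$.
\end{lemma}

\begin{proof}
Otherwise there are unit vectors $X_n\in\cK$ with $\ip{L+nL'}{X_n}\le0$. A
limit point $X$ satisfies $\ip{L'}{X}=0$ and $\ip{L}{X}\le0$.
\end{proof}

\begin{lemma}[Directed sets]\label{lem:dir}
Let $\cS\subset\VV$ be nonempty, with $\ip{\cdot}{x}$ bounded above on $\cS$
for some $x\in\inte\cC$. Suppose that any two elements of a dense subset
$\cS^\circ\subset\cS$ have a common upper bound in $\cS$. Then the closure of
$\cS$ has a greatest element.
\end{lemma}

\begin{proof}
There is $c$ with $|a|\le c\ip{a}{x}$ for $a\succeq0$. Let
$\beta=\sup_{\cS}\ip{\cdot}{x}$ and choose $S_n\in\cS^\circ$ with
$\ip{S_n}{x}\ge\beta-1/n$. Every upper bound of $S_n$ in $\cS$ is within $c/n$
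of $S_n$. Hence $(S_n)$ converges to some $S_*$. For $S\in\cS^\circ$, common
upper bounds of $S$ and $S_n$ also converge to $S_*$, so $S\preceq S_*$.
\end{proof}

\subsection{Automorphisms and symmetric cones}

\begin{proposition}[\cite{SV}]\label{prop:SV}
A linear map $A$ on $\VV$ satisfies $\ip{a}{Ax}\ge0$ for all complementary
pairs if and only if $\exp(tA)\cC\subset\cC$ for all $t\ge0$. Such a map has an
eigenvector in $\cC$.
\end{proposition}

The Lie algebra of the linear automorphism group of $\cC^*$ is therefore
\[
  \g:=\{A:\ \ip{Aa}{x}=0\text{ for all complementary pairs }(a,x)\}.
\]
For $P\succ0$ define
\[
  \varphi(P):=\int_{\cC}\exp(-\ip{P}{y})\,dy,\qquad
  P^\#:=-\nabla\log\varphi(P),\qquad H_P:=\nabla^2\log\varphi(P).
\]

\begin{proposition}[{\cite[Ch.~I]{FK}}]\label{prop:char}
The operator $H_P$ is positive definite, $H_PP=P^\#$, and
$\ip{P^\#}{P}=\dim\VV$. The map $P\mapsto P^\#$ is a bijection from
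$\inte\cC^*$ onto $\inte\cC$. For every automorphism $g$ of $\cC^*$ one has
$\varphi(gP)=\varphi(P)/|\det g|$, and hence $g^*(gP)^\#=P^\#$ and
$g^*H_{gP}\,g=H_P$.
\end{proposition}

A cone is \emph{symmetric} if it is self-dual for some inner product and its
automorphism group is transitive on its interior. We use the following facts
from~\cite[Ch.~II--IV]{FK}. A cone is symmetric if and only if it is the cone
of squares of a Euclidean Jordan algebra $(\VV,\circ)$ with unit $\one$. We
then use the trace inner product, so that $\cC^*=\cC$. Write $L_uw=u\circ w$ and
\[
  U_{u,w}:=L_uL_w+L_wL_u-L_{u\circ w},\qquad U_u:=U_{u,u}.
\]
For Hermitian matrices, $U_SB=SBS$. The maps $L_S$ and $u\mapsto U_{S,u}B$
belong to $\g$, and $\g$ preserves each simple ideal. In a simple algebra,
$H_P$ is a positive constant times $U_P^{-1}$.

For an idempotent $c$, the algebra is the sum of the eigenspaces
$\VV(c,\lambda)$ of $L_c$, $\lambda\in\{0,\frac12,1\}$. The map $U_c$ is the
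projection onto $\VV(c,1)$, and multiplication by $\VV(c,0)+\VV(c,1)$ preserves
$\VV(c,\frac12)$. Primitive idempotents span $\VV$ and satisfy
$\VV(c,1)=\R c$. In a simple algebra of dimension greater than one, they also
satisfy $\VV(c,\frac12)\neq\{0\}$.

\subsection{Dynamical systems}

\begin{definition}[Cone-preserving system]\label{def:sys}
A \emph{cone-preserving system} is a pair of linear maps $\cE,\cF:\UU\to\VV$
with $\cE\cK\subset\cC$ that satisfies the following assumptions.

\smallskip\noindent\textbf{(H1) Zero input.} There is a linear map
$\cE_0:\VV\to\UU$ with $\cE\cE_0=I$ and $\cE_0\cC\subset\cK$.

\smallskip\noindent\textbf{(H2) Invariance.} If $X\in\cK$, $a\succeq0$ and
$\ip{a}{\cE X}=0$, then $\ip{a}{\cF X}\ge0$.

\smallskip\noindent A \emph{trajectory} is an integrable function $X$, together
with an absolutely continuous function $x$, such that almost everywhere
\begin{equation}\label{eq:sys}
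  \dot x(t)=\cF X(t),\qquad x(t)=\cE X(t),\qquad X(t)\in\cK.
\end{equation}
The system is \emph{reachable} if some trajectory with $x(0)=0$ satisfies
$x(T_0)\in\inte\cC$ for some $T_0>0$.
\end{definition}

The flows of~\cite{Briat} correspond to $\cK=\HH^{n+m}_{\succeq0}$,
$\cC=\HH^n_{\succeq0}$, $\cE X=EXE^*$ and $\cE_0x=E^*xE$, where
$E=[\,I_n\ \ 0\,]$.

Put $\cA_0:=\cF\cE_0$. By Proposition~\ref{prop:SV}, $\exp(t\cA_0)$ preserves
$\cC$ for $t\ge0$. The \emph{pure inputs} and the \emph{regular weights} are
\[
  \cP:=\cK\cap\ker\cE,\qquad
  \cL:=\{L\in\UU:\ \ip{L}{X}>0\text{ for all }X\in\cP\setminus\{0\}\}.
\]
Assumption (H2) gives $\cF\cP\subset\cC$. The set $\cL$ is open and convex. In
the Hermitian case it consists of the weights with a positive definite input
block. By Lemma~\ref{lem:pen}, for all large $\lambda$,
\begin{align}
  L+\lambda\cE^*e&\succ0&&\text{if }L\in\cL,\label{eq:pen1}\\
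  L+\cF^*a+\lambda\cE^*a&\succ0&&\text{if }L\succ0\text{ and }a\succeq0.
  \label{eq:pen2}
\end{align}
We will also use the test trajectories
\begin{equation}\label{eq:test}
  X(t)=\bar X+\cE_0y(t),\qquad \dot y=\cA_0y+\cF\bar X,\qquad y(0)=0.
\end{equation}
They stay in $\cK$ for small $t\ge0$ if $\bar X\in\inte\cK$, and for all
$t\ge0$ if $\bar X\in\cP$.

\section{Reversible Riccati Fields}\label{sec:fields}

This section concerns only the cone $\cC$. It studies concave vector fields
whose linearizations generate automorphisms of $\cC^*$. The model is the
classical Riccati field $S\mapsto Q-A^*S-SA-SBS$ with $B\succeq0$.

\subsection{Quadratic maps}

Let $\cQ$ be the convex cone of symmetric bilinear maps $q:\VV\times\VV\to\VV$
such that
\[
  q(u,\cdot)\in\g\quad\text{and}\quad q(u,u)\succeq0
  \qquad\text{for all }u\in\VV.
\]
The next lemma is in the spirit of~\cite{KMO,Rothaus}. We give a direct proof.

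\begin{lemma}[Symmetry from a quadratic map]\label{lem:quad}
Let $q\in\cQ$ and define $\tau\in\VV$ by $\ip{\tau}{u}=\tr q(u,\cdot)$. Then:
\begin{enumerate}[\upshape(a)]
\item $H_P\,q(P,P)=\tau$ for all $P\succ0$.
\item If $q(a,a)\ne0$ for every nonzero $a\succeq0$, then $\cC$ is symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textbf{Part (a).} For $A\in\g$, differentiating
$\varphi(\exp(tA)P)=\exp(-t\tr A)\varphi(P)$ gives $\tr A=\ip{P^\#}{AP}$. Thus
\begin{equation}\label{eq:q1}
  \ip{P^\#}{q(u,P)}=\ip{\tau}{u}.
\end{equation}
Differentiating with respect to $P$ in the direction $w$ gives
\begin{equation}\label{eq:q2}
  \ip{H_Pw}{q(u,P)}=\ip{P^\#}{q(u,w)}.
\end{equation}
Take $u=P$ in~\eqref{eq:q2} and apply~\eqref{eq:q1} to the right-hand side.

\medskip\noindent\textbf{Part (b), Step 1: $\tau$ is interior.}
Identity~\eqref{eq:q1} with $u=P$ shows that $\tau\in\cC$. Suppose that
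$\ip{\tau}{a}=0$ for some nonzero $a\succeq0$, and put $P=e+ta$ with $t>0$.
Expanding $q(P-ta,P-ta)$ and using~\eqref{eq:q1},
\begin{equation}\label{eq:q3}
  \ip{P^\#}{q(e,e)}=\ip{\tau}{e}+t^2\ip{P^\#}{q(a,a)}.
\end{equation}
For some $c$ we have $q(e,e)\preceq ce\preceq cP$, so the left-hand side is at
most $c\dim\VV$.

Now fix $x\in\inte\cC$. The point $P^\#$ is the mean of the probability density
on $\cC$ proportional to $\exp(-\ip{P}{y})$. Each line parallel to $x$ meets
$\cC$ in a half-line $\{y_0+sx:s\ge0\}$, on which $s$ is exponentially
distributed with mean $1/\ip{P}{x}$. Hence $P^\#-x/\ip{P}{x}\in\cC$. The last
term of~\eqref{eq:q3} is therefore at least
$t^2\ip{q(a,a)}{x}/\ip{e+ta}{x}$, which tends to infinity with $t$. This
contradiction shows that $\tau\in\inte\cC$.

\medskip\noindent\textbf{Step 2: A unit.}
Let $p\succ0$ satisfy $p^\#=\tau$. Put $(u|w):=\ip{H_pu}{w}$ and
$A_u:=q(u,\cdot)$. Since $H_pp=\tau$, part~(a) gives $A_pp=p$. The
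automorphisms $\exp(t(A_p-I))$ fix $p$ and hence preserve $(\cdot|\cdot)$, so
$A_p-I$ is skew-adjoint for this inner product. By~\eqref{eq:q2} at $P=p$, it
is also self-adjoint. Thus $A_p=I$. Now~\eqref{eq:q2} gives
$(u|u)=\ip{\tau}{q(u,u)}$, so $q(u,u)\ne0$ for all $u\ne0$.

\medskip\noindent\textbf{Step 3: Self-adjointness.}
Differentiating~\eqref{eq:q2} at $p$ in the direction $z$ gives
\[
  (w|q(u,z))+(z|q(u,w))=-D^3\log\varphi(p)[u,w,z].
\]
The right-hand side is symmetric in $u$ and $w$. Hence $(w|A_zu)=(u|A_zw)$,
and every $A_z$ is self-adjoint.

\medskip\noindent\textbf{Step 4: Homogeneity and self-duality.}
Let $G$ be the group generated by the maps $\exp A_u$. It preserves $\cC^*$ and
is stable under the adjoint $g\mapsto g^\dagger$ of $(\cdot|\cdot)$. For
$P\succ0$ and $u\ne0$, identity~\eqref{eq:q2} gives $\ip{H_Pu}{A_uP}>0$. So
$u\mapsto A_uP$ is bijective, and all orbits of $G$ in $\inte\cC^*$ are open.
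By connectedness, $Gp=\inte\cC^*$.

The interior of the dual of $\cC^*$ for $(\cdot|\cdot)$ is $H_p^{-1}\inte\cC$.
By Proposition~\ref{prop:char}, it consists of the points
$H_p^{-1}(gp)^\#=(g^\dagger)^{-1}p$ with $g\in G$, and so it equals $Gp$. Thus
$\cC^*$, and with it $\cC$, is symmetric.
\end{proof}

\subsection{Rigidity}

\begin{definition}[Reversible Riccati field]
A map $R:\cO\to\VV$ on a connected open set $\cO\subset\VV$ is a
\emph{reversible Riccati field} if it is concave on every ball contained in
$\cO$ and $DR(S)\in\g$ for almost every $S$.
\end{definition}

Part~(a) below supplies the uncontrollable mode mentioned in the introduction.
Part~(b) is an infinitesimal form of the Liouville theorem of~\cite{Bertram},
which we prove for completeness.

\begin{theorem}[Rigidity of reversible Riccati fields]\label{th:rigid}
Let $R$ be a reversible Riccati field.
\begin{enumerate}[\upshape(a)]
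\item If $\cC$ is not symmetric, there are $\beta\in\R$ and a nonzero
$u\succeq0$, orthogonal to the ray factors, such that $DR(S)u=\beta u$ for
almost every $S$.
\item If $\cC$ is symmetric, each component $R_j$ in~\eqref{eq:factors} depends
locally only on $S_j$. Moreover,
\begin{equation}\label{eq:jordan}
  R_0(S)=Q+\cA S_0-U_{S_0}B
\end{equation}
for some constants $Q\in\VV_0$, $\cA\in\g$ and $B\in\cC_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
On a ball whose closure lies in $\cO$, let $R^\delta$ be a mollification of
$R$. Then $DR^\delta\in\g$ and $-D^2R^\delta\in\cQ$ everywhere on the ball.

\medskip\noindent\textbf{Part (a).}
Let $N:=\{u:\ q(u,\cdot)=0\text{ for all }q\in\cQ\}$. The automorphisms of
$\cC^*$ act on $\cQ$ by conjugation, so $\g N\subset N$. If $v$ spans a ray
factor, the map $(u,w)\mapsto\ip{u}{v}\ip{w}{v}v$ belongs to $\cQ$. Thus $N$ is
orthogonal to the ray factors.

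Take $q_*$ in the relative interior of $\cQ$. By Lemma~\ref{lem:quad}(b),
$q_*(a,a)=0$ for some nonzero $a\succeq0$. For any $q\in\cQ$ we have
$q_*-\varepsilon q\in\cQ$ for small $\varepsilon>0$, and so $q(a,a)=0$. The
forms $\ip{q(\cdot,\cdot)}{x}$, $x\in\cC$, are positive semidefinite, so
$q(a,\cdot)=0$. Hence $N\cap\cC^*\ne\{0\}$.

For $u\in N$, the vector $DR^\delta(S)u$ is constant on the ball. Letting
$\delta\to0$ and using connectedness, $DR(S)|_N$ equals a fixed map
$\Lambda:N\to N$ almost everywhere. The maps $\exp(t\Lambda)$ preserve the cone
$N\cap\cC^*$. Proposition~\ref{prop:SV}, applied in the span of this cone,
gives the eigenvector $u$.

\medskip\noindent\textbf{Part (b).}
Since $\g$ preserves the simple ideals, the component of $R$ in each of them
depends locally only on the corresponding component of $S$. We may thus assume
that $\VV$ is simple and $\dim\VV>1$. By Lemma~\ref{lem:quad}(a),
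\[
  D^2R^\delta(S)[u,w]=-2\,U_{u,w}B(S)
\]
for a smooth function $B$. Taking $u=w=\one$ shows that $B(S)\in\cC$. Fix $S$
and put $\Theta:=DB(S)$. The symmetry of the third derivative reads
\begin{equation}\label{eq:third}
  U_u\,\Theta w=U_{u,w}\,\Theta u .
\end{equation}
The choice $u=\one$ gives $\Theta w=w\circ b$, where $b:=\Theta\one$. Let $c$ be
a primitive idempotent. The choice $u=c$, $w=\one$ gives $L_c^2b=L_cb$. So
$b\in\VV(c,0)+\VV(c,1)$ and $\Theta c=\ip{b}{c}c$.

Finally take $u=c$ and a nonzero $w\in\VV(c,\frac12)$. The left-hand side
of~\eqref{eq:third} vanishes, and the right-hand side is $\frac12\ip{b}{c}w$.
Thus $b$ is orthogonal to all primitive idempotents, and $\Theta=0$. So
$R^\delta$ has the form~\eqref{eq:jordan}. This form passes to the limit
$\delta\to0$, and its coefficients are the same on all balls because $\cO$ is
connected.
\end{proof}

\section{Dissipativity}\label{sec:diss}

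Throughout this section the system is cone-preserving in the sense of
Definition~\ref{def:sys}. Section~\ref{sec:fh} treats time-varying supply rates
on bounded intervals. Section~\ref{sec:inf} treats constant supply rates with
a free horizon.

\subsection{Finite-horizon}\label{sec:fh}

\subsubsection{Supply rates, storage functions, and operators}

A \emph{supply rate} is a continuous function $M:[0,T]\to\UU$, with no sign
condition. For a Lipschitz function $S:[0,T]\to\VV$ put
\[
  \cD_M(S):=M-\cF^*S-\cE^*\dot S .
\]
Our $S$ is $-P$ in the convention of~\cite{Briat}. Differentiating $\ip{S}{x}$
along~\eqref{eq:sys} gives the key identity of that paper,
\begin{equation}\label{eq:key}
  \int_s^t\ip{M}{X}
  =\ip{S(t)}{x(t)}-\ip{S(s)}{x(s)}+\int_s^t\ip{\cD_M(S)}{X}.
\end{equation}
We call $S$ a \emph{solution for $M$} if $\cD_M(S)\succeq0$ almost everywhere.
It is \emph{strict} if $\cD_M(S)\succeq\varepsilon Z$ almost everywhere for
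some $\varepsilon>0$. In the Hermitian case these are differential LMIs. A
strict solution satisfies $M(t)-\cF^*S(t)\in\cL$ for every $t$.
By~\eqref{eq:key}, every solution satisfies the dissipation inequality
\begin{equation}\label{eq:DI}
  \ip{S(t)}{x(t)}\le\ip{S(s)}{x(s)}+\int_s^t\ip{M}{X}
\end{equation}
along all trajectories on $[s,t]$.

\begin{definition}[Dissipativity and the Willems property]\label{def:W}
A supply rate $M$ is \emph{dissipative} for the system if there is $c\ge0$ with
\[
  \int_0^t\ip{M}{X}\ge-c\,|x(0)|
\]
for all $t\in[0,T]$ and all trajectories on $[0,t]$. It is \emph{strictly
dissipative} if $M-\varepsilon Z$ is dissipative for some $\varepsilon>0$.

The system has the \emph{Willems property} if, for every $T>0$, every strictly
dissipative supply rate has a solution with $S(t)\succeq0$ on $[0,T]$.
\end{definition}

A solution $S\succeq0$ always implies dissipativity, by~\eqref{eq:DI}. The
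Willems property says that this test is exact up to an arbitrarily small
margin.

\begin{definition}[Required supply]\label{def:Vr}
The \emph{required supply} with initial weight $S_0\in\VV$ is
\[
  V_r(t,\xi):=\inf\Bigl\{\ip{S_0}{x(0)}+\int_0^t\ip{M}{X}\ :\
  X\text{ is a trajectory with }x(t)=\xi\Bigr\}.
\]
The system has \emph{linear required supply} if $V_r(t,\cdot)$ is finite and
linear on $\cC$ for all $t\in[0,T]$, whenever $M$ is strictly dissipative and
$S_0$ is such that $V_r\ge0$.
\end{definition}

\begin{definition}[Systems of LQ type]\label{def:LQ}
The system is of \emph{LQ type} if $\cC$ is the cone of squares of a Euclidean
Jordan algebra that is a direct sum of ideals $\VV_0\oplus\dots\oplus\VV_k$,
with $\dim\VV_j=1$ for $j\ge1$, and the cones
$\cK_j:=\{X\in\cK:\ \cE X,\cF X\in\VV_j\}$ have the following properties.
\begin{enumerate}[\upshape(i)]
\item $\cK=\cK_0+\cK_1+\dots+\cK_k$.
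\item For every $L\in\cL$ there are $Q\in\VV_0$, $\cA\in\g$ and
$B\in\cC_0:=\cC\cap\VV_0$ such that, for all $S\in\VV_0$ and $x\in\cC_0$,
\begin{equation}\label{eq:LQ}
  \min\{\ip{L-\cF^*S}{X}:\ X\in\cK_0,\ \cE X=x\}=\ip{Q+\cA S-U_SB}{x}.
\end{equation}
\end{enumerate}
The cases $k=0$ and $\VV_0=\{0\}$ are allowed.
\end{definition}

Condition~(i) says that the components of the state evolve independently.
Condition~(ii) says that the component in $\VV_0$ has the Hamiltonian of a
noise-free LQ problem.

\begin{lemma}[Zero-input estimate]\label{lem:zero}
If a function $S$ satisfies~\eqref{eq:DI}, then for $s\le t$,
\begin{equation}\label{eq:zero}
  S(s)\succeq\exp((t-s)\cA_0^*)S(t)
  -\int_s^t\exp((r-s)\cA_0^*)\,\cE_0^*M(r)\,dr .
\end{equation}
If moreover $S(s)\preceq S_0$, $S(t)\succeq-ce$ and $t-s\le1$, then
$S(t)\preceq S_0+\kappa(t-s)e$. The constant $\kappa$ depends only on the
system and on bounds for $|S_0|$, $c$ and $|M|$.
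\end{lemma}

\begin{proof}
For the first claim, apply~\eqref{eq:DI} to $X(r)=\cE_0\exp((r-s)\cA_0)\xi$
with $\xi\in\cC$. Under the further assumptions, $\exp((t-s)\cA_0^*)S(t)$ lies
between $-c\exp((t-s)\cA_0^*)e$ and $S_0+O(t-s)e$. It is therefore bounded, and
it differs from $S(t)$ by $O(t-s)$.
\end{proof}

\subsubsection{Sufficient condition}

The argument is the classical one. The Riccati equation is integrated forward
in time, and the closed loop is integrated backward.

\begin{theorem}[Sufficiency]\label{th:suff}\leavevmode
\begin{enumerate}[\upshape(a)]
\item A system of LQ type has linear required supply.
\item A system with linear required supply has the Willems property.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Part (a): Reduction to one ideal.}
Let $M-\varepsilon Z$ be dissipative and let $V_r\ge0$. Start the
trajectory~\eqref{eq:test} with $\bar X\in\cP$ at time $t<T$, and stop it
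shortly afterwards. This gives $\ip{M(t)-\varepsilon Z}{\bar X}\ge0$. By
continuity, $M(t)\in\cL$ for all $t\in[0,T]$.

By Definition~\ref{def:LQ}(i) and measurable selection, every trajectory is a
sum of trajectories with values in the cones $\cK_j$. The summands are
integrable because $\cK$ is pointed. Hence $V_r(t,\xi)=\sum_jV_r^j(t,\xi_j)$,
where $V_r^j\ge0$ is the required supply for trajectories in $\cK_j$.

Let $j\ge1$ and let $\xi\in\cC\cap\VV_j$ be nonzero. Decomposing $\cE_0\xi$
gives $X\in\cK_j$ with $\cE X=\xi$ and $\cF X=\mu\xi$ for some $\mu\in\R$. The
trajectory $r\mapsto\exp(\mu(r-t))X$ shows that $V_r^j(t,\xi)$ is finite. A
finite positively homogeneous function on a half-line is linear.

\medskip\noindent\textbf{Part (a): The Riccati equation.}
Write the right-hand side of~\eqref{eq:LQ} for $L=M(t)$ as $\ip{R(t,S)}{x}$.
The minimum is finite and concave in $L\in\cL$, so the coefficients of $R$ are
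continuous in $t$. Let $S$ be the maximal solution of $\dot S=R(t,S)$ that
starts from the $\VV_0$-component of $S_0$. By~\eqref{eq:key}
and~\eqref{eq:LQ}, $V_r^0(t,\xi)\ge\ip{S(t)}{\xi}$.

Let $X$ attain the minimum in~\eqref{eq:LQ} for $(M(r),S(r),x)$. Then
$\ip{M(r)-\cF^*S'}{X}\ge\ip{R(r,S')}{x}$ for all $S'\in\VV_0$, with equality at
$S'=S(r)$. Hence $\cF X=-D_SR(r,S(r))^*x$. Solve
\[
  \dot x(r)=-D_SR(r,S(r))^*x(r),\qquad x(t)=\xi\in\cC_0,
\]
backward on $[0,t]$. The solution stays in $\cC_0$ because $D_SR$ generates
automorphisms of $\cC_0$. Choose a measurable minimizer $X(r)$ over $x(r)$.
Finiteness of~\eqref{eq:LQ} for all $S$ forces $\cF$ to vanish on
$\cP\cap\cK_0$. So $M(r)-\cF^*S(r)$ is positive on the nonzero elements of this
cone, and compactness shows that $X$ is bounded. Thus $X$ is a trajectory along
which the last term of~\eqref{eq:key} vanishes, and
$V_r^0(t,\xi)=\ip{S(t)}{\xi}$.

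In particular $S(t)\succeq0$. A zero-input trajectory that starts in
$\inte\cC$ stays in a compact subset of $\inte\cC$ on $[0,T]$, and $V_r$ is
bounded along it. Therefore $S$ is bounded and exists on all of $[0,T]$.

\medskip\noindent\textbf{Part (b).}
Let $M$ be strictly dissipative, and choose $\varepsilon>0$ so that
$M_1=M-\varepsilon Z$ is still strictly dissipative. For $S_0=ce$ with $c$
large, the required supply for $M_1$ is nonnegative. It therefore equals
$\ip{S(t)}{\xi}$ with $S(t)\succeq0$. Concatenating trajectories shows that $S$
satisfies~\eqref{eq:DI} for $M_1$. By~\eqref{eq:zero}, $\exp(t\cA_0^*)S(t)$ is
the sum of a continuous and a nonincreasing function. So $S$ is bounded and
measurable.

Let $S^\delta$ and $M_1^\delta$ be mollifications, defined on
$[\delta,T-\delta]$. The system is time-invariant, so they
satisfy~\eqref{eq:DI}. Differentiating along~\eqref{eq:test} with
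$\bar X\in\inte\cK$ gives $\cD_{M_1^\delta}(S^\delta)\succeq0$. Put
$\theta=1-2\delta/T$ and $\tilde S(t)=S^\delta(\delta+\theta t)\succeq0$. Then,
uniformly on $[0,T]$,
\[
  \cD_M(\tilde S)(t)\succeq
  M(t)-\theta M_1^\delta(\delta+\theta t)-(1-\theta)\cF^*\tilde S(t)
  =\varepsilon Z+o(1)
\]
as $\delta\to0$. Hence $\tilde S$ is a solution for $M$ when $\delta$ is small.
\end{proof}

\subsubsection{Necessary condition}

The converse takes four lemmas. The first two construct a solution above two
given ones. The other two draw the consequences on short intervals. In all
four, the system is assumed to be reachable and to have the Willems property.

\begin{lemma}[Domination]\label{lem:dom}
Let $S_1,S_2$ be strict solutions for a supply rate $M$ on $[0,T]$, and let
$T'<T$. Then there is a solution $S$ for $M$ with $S\succeq S_1$ and
$S\succeq S_2$ on $[0,T']$.
\end{lemma}

\begin{proof}
By~\eqref{eq:key}, there are $\varepsilon,c>0$ such that
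\[
  \int_0^t\ip{M}{X}-\ip{Y}{x(t)}\ge\varepsilon\int_0^t\ip{Z}{X}-c|x(0)|
\]
for all $t$, all trajectories, and all $Y$ on the line segment joining $S_1(t)$
and $S_2(t)$. Also, $|x(t)|\le|x(0)|+c'\int_0^t\ip{Z}{X}$ for some $c'>0$. Put
$\eta=\varepsilon/(2c')$.

Let $Y(\cdot)$ be any $C^1$ function whose distance from that segment is less
than $\eta$ at every time. The two inequalities, together with~\eqref{eq:key}
applied to $Y$, show that the continuous supply rate $M':=\cD_M(Y)$ is strictly
dissipative. The Willems property gives a solution $S'\succeq0$ for $M'$. Since
$\cD_{M'}(S')=\cD_M(Y+S')$, the function $S:=Y+S'$ is a solution for $M$, and
$S\succeq Y$.

No bound on $\dot Y$ was used. Fix $\eta'>0$ with $\eta'|e|<\eta$, and let
$0<\delta<T-T'$. By a partition of unity we can choose $Y$ so that, for
$i=1,2$, every interval $[s,s+\delta]\subset[0,T]$ contains a time $t$ with
$Y(t)=S_i(t)+\eta'e$. For $s\le T'$, inequality~\eqref{eq:zero} then gives
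\[
  S(s)\succeq\exp((t-s)\cA_0^*)\bigl(S_i(t)+\eta'e\bigr)+O(\delta)
  =S_i(s)+\eta'e+O(\delta).
\]
The constants in the error terms do not depend on $Y$ or $S$. It remains to
take $\delta$ small.
\end{proof}

Lemma~\ref{lem:dom} gives no upper bound on $S(0)$. We obtain one by placing a
reaching phase before the given interval.

\begin{lemma}[Domination with an initial bound]\label{lem:pin}
Let $S_1,S_2$ be strict solutions for a constant supply rate $L\in\UU$ on
$[0,T]$, and let $0<T'<T$. If $S_i(0)\prec S_0$ for $i=1,2$, then there is a
solution $S$ for $L$ on $[0,T']$ with $S\succeq S_1$, $S\succeq S_2$ and
$S(0)\preceq S_0$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: The reaching phase.}
Let $X_*$ be a trajectory from $0$ to $x_*\in\inte\cC$ on $[0,T_0]$. Let $\cS$
be the set of end values $S(T_0)$ of solutions for $Z$ on $[0,T_0]$, and let
$\cS^\circ$ be the corresponding set for strict solutions. By~\eqref{eq:DI},
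$\ip{\cdot}{x_*}\le\int\ip{Z}{X_*}$ on $\cS$. The zero function is a solution.
If $S$ is a solution, then $\theta S$ is strict for $0\le\theta<1$. So
$\cS^\circ$ is dense in $\cS$.

A strict solution can be continued affinely a little beyond $T_0$, using as its
slope a limit point of $\dot S$ along times where the strict inequality holds.
Hence, by Lemma~\ref{lem:dom}, any two elements of $\cS^\circ$ have a common
upper bound in $\cS$. By Lemma~\ref{lem:dir}, the closure of $\cS$ has a
greatest element $S_*$.

Every $Y\prec S_*$ belongs to $\cS^\circ$. Indeed, choose a solution $S$ with
$\cD_Z(S)\succeq\varepsilon Z$ and $a:=S(T_0)-Y\succeq0$. By~\eqref{eq:pen2},
there is $\lambda>0$ with
$\cF^*a+\lambda\cE^*a\succeq-\frac{\varepsilon}{2}Z$. Then
$S(t)-\exp(\lambda(t-T_0))a$ is a strict solution that ends at $Y$.

\medskip\noindent\textbf{Step 2: Translation.}
Choose $S_0'$ with $S_i(0)\prec S_0'\prec S_0$ for $i=1,2$, and put
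$L_0:=Z+\cF^*(S_0'-S_*)$. The solutions for $L_0$ are the solutions for $Z$
translated by $S_0'-S_*$. Thus every solution for $L_0$ on $[0,T_0]$ ends below
$S_0'$, and every point strictly below $S_0'$ is the end value of a strict one.

\medskip\noindent\textbf{Step 3: Concatenation.}
Let $M$ equal $L_0$ on $[0,T_0]$ and $L$ after $T_0+\delta$, and be affine in
between. Both $L_0-\cF^*S_i(0)$ and $L-\cF^*S_i(0)$ belong to $\cL$, because
$S_i(0)$ is a value of a strict solution for each of $L_0$ and $L$.
By~\eqref{eq:pen1}, for a fixed large $\lambda$ and all small $\delta$, the
function
\[
  S_i(0)+\lambda(T_0+\delta-t)e
\]
is a strict solution for $M$ on $[T_0,T_0+\delta]$, and its value at $T_0$ is
strictly below $S_0'$. Extend it to the left by Step~2, and to the right by
$S_i(t-T_0-\delta)$.

Lemma~\ref{lem:dom} gives a solution $S$ for $M$ above both extensions on
$[0,T_0+\delta+T']$. By Step~2, $S(T_0)\preceq S_0'$. Since
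$S(T_0+\delta)\succeq S_1(0)$, Lemma~\ref{lem:zero} gives
$S(T_0+\delta)\preceq S_0'+O(\delta)e\preceq S_0$ for small $\delta$. The
function $S(T_0+\delta+\cdot)$ has the required properties.
\end{proof}

The next lemma shows that the Willems property implies the existence of the
Schur complement of~\cite{Pates}, together with a reversibility identity.

\begin{lemma}[Schur complement and reversibility]\label{lem:schur}
For every $L\in\cL$, the set $\Sigma(L):=\{\rho\in\VV:\ \cE^*\rho\preceq L\}$
has a greatest element $\Gamma(L)$. The map $\Gamma$ is concave, and
\begin{align}
  \ip{\Gamma(L)}{x}&=\min\{\ip{L}{X}:\ X\in\cK,\ \cE X=x\}
    &&\text{for }x\in\cC,\label{eq:min}\\
  \ip{\Gamma(L+\cF^*a)}{x}&=\ip{\Gamma(L)}{x}
    &&\text{for complementary }(a,x).\label{eq:rev}
\end{align}
\end{lemma}

\begin{proof}
\noindent\textbf{Short intervals.}
Let $a\succeq0$. Then $L+\cF^*a\in\cL$, since $\cF\cP\subset\cC$. Take
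$\rho_1,\rho_2$ with $\cE^*\rho_1\prec L$ and $\cE^*\rho_2\prec L+\cF^*a$. Such
points exist by~\eqref{eq:pen1}, and by convexity they are dense in $\Sigma(L)$
and $\Sigma(L+\cF^*a)$.

The functions $t\rho_1$ and $-a+t\rho_2$ are strict solutions for $L$ near
$t=0$. For small $h>0$, Lemma~\ref{lem:pin} gives a solution $S$ on $[0,h]$
above both, with $0\preceq S(0)\preceq h^2e$. By Lemma~\ref{lem:zero},
$S=O(h)$ on $[0,h]$. Averaging $\cD_L(S)\succeq0$ over this interval gives
\[
  L-\cE^*\bigl(S(h)/h\bigr)+O(h)\succeq0 .
\]
Any limit point $\rho$ of $S(h)/h$ as $h\to0$ therefore satisfies
\begin{equation}\label{eq:rho}
  \rho\in\Sigma(L),\qquad\rho\succeq\rho_1,\qquad
  \ip{\rho}{x}\ge\ip{\rho_2}{x}\ \text{ for all }x\in\cC\text{ with }\ip{a}{x}=0 .
\end{equation}

\medskip\noindent\textbf{Existence of $\Gamma$.}
The set $\Sigma(L)$ is closed and is bounded above by $\cE_0^*L$. By
\eqref{eq:rho} with $a=0$ and Lemma~\ref{lem:dir}, it has a greatest element.
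The dual of the conic program in~\eqref{eq:min} maximizes $\ip{\rho}{x}$ over
$\Sigma(L)$, and it is strictly feasible. So there is no duality gap and the
minimum is attained. This proves~\eqref{eq:min}, and concavity follows.

\medskip\noindent\textbf{Reversibility.}
For complementary $(a,x)$, relation~\eqref{eq:rho} gives
$\ip{\Gamma(L)}{x}\ge\ip{\Gamma(L+\cF^*a)}{x}$. By~\eqref{eq:pen2},
$\rho_1-\lambda a\in\Sigma(L+\cF^*a)$ for large $\lambda$. Pairing with $x$ and
letting $\rho_1\to\Gamma(L)$ gives the opposite inequality.
\end{proof}

\begin{lemma}[Pure inputs]\label{lem:pure}
If $X$ generates an extreme ray of $\cP$, then $\cF X$ is zero or lies in one
of the ray factors of $\cC$.
\end{lemma}

\begin{proof}
By Straszewicz's theorem~\cite[Thm.~18.6]{Rockafellar}, every extreme ray is a
limit of exposed rays. Since there are finitely many ray factors, we may assume
that the ray is exposed. Let $L\in\UU$ be nonnegative on $\cP$ and vanish there
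exactly on this ray. Suppose that $v:=\cF X\ne0$, and fix $w$ with
$\ip{w}{v}=1$.

Let $a_1,a_2\succ0$ satisfy $\ip{a_i}{v}>1$, and put
$Y_i:=\varepsilon(w-a_i)$. Since $\ip{-\cF^*Y_i}{X}>0$, the compactness
argument of Lemma~\ref{lem:pen}, applied on $\cP$, gives $L-\cF^*Y_i\in\cL$ for
small $\varepsilon>0$. By~\eqref{eq:pen1}, the functions $Y_i-\lambda te$ are
then strict solutions for $L$ near $t=0$ when $\lambda$ is large.
Lemma~\ref{lem:pin} gives a solution $S$ with
$Y_i\preceq S(0)\preceq\varepsilon w$. Pairing $\cD_L(S)$ with $X$ shows that
$\ip{S(0)}{v}\le0$. Thus $a:=w-S(0)/\varepsilon$ satisfies
\[
  0\preceq a\preceq a_i\quad(i=1,2),\qquad\ip{a}{v}\ge1 .
\]

By Lemma~\ref{lem:dir} with the signs reversed, the set
$\{a\succeq0:\ip{a}{v}\ge1\}$ has a least element $a_0$. Necessarily
$\ip{a_0}{v}=1$, and $a\succeq\ip{a}{v}a_0$ for all $a\succeq0$. By duality,
$x-\ip{a_0}{x}v\in\cC$ for all $x\in\cC$. Hence $\cC$ is the direct sum of the
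ray through $v$ and of $\cC\cap a_0^\perp$.
\end{proof}

\begin{theorem}[Necessity]\label{th:nec}
A reachable system with the Willems property is of LQ type, with respect to the
decomposition~\eqref{eq:factors}.
\end{theorem}

\begin{proof}
For $L\in\cL$ define
\[
  R_L(S):=\Gamma(L-\cF^*S)\qquad\text{on}\qquad
  \cO_L:=\{S:\ L-\cF^*S\in\cL\}.
\]
The set $\cO_L$ is open and convex, and it contains $\VV_0$ by
Lemma~\ref{lem:pure}. By Lemma~\ref{lem:schur}, $R_L$ is concave and
$\ip{R_L(S-ta)}{x}=\ip{R_L(S)}{x}$ for complementary $(a,x)$ and $t\ge0$. So
$R_L$ is a reversible Riccati field.

\medskip\noindent\textbf{The cone is symmetric.}
Otherwise Theorem~\ref{th:rigid}(a) gives a nonzero $u\succeq0$ in $\VV_0$ with
$R_Z(tu)=R_Z(0)+t\beta u$ for all $t$. By the definition of $\Gamma$,
\[
  Z-\cE^*R_Z(0)-t(\cF^*u+\beta\cE^*u)\succeq0 .
\]
Letting $t\to\infty$ gives $\cF^*u\preceq-\beta\cE^*u$. Along every trajectory
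we then have $\frac{d}{dt}\ip{u}{x}\le-\beta\ip{u}{x}$. If $x(0)=0$, the
nonnegative function $\ip{u}{x}$ vanishes identically, and $x$ never enters
$\inte\cC$. This contradicts reachability.

\medskip\noindent\textbf{The Hamiltonian.}
Theorem~\ref{th:rigid}(b) now applies to every $R_L$. Let $L\in\cL$ and
$x\in\cC_j$, and let $X$ attain the minimum in~\eqref{eq:min}. For small $S$
orthogonal to $\VV_j$,
\[
  \ip{L}{X}-\ip{S}{\cF X}\ge\ip{R_L(S)}{x}=\ip{R_L(0)}{x}=\ip{L}{X}.
\]
Using both $S$ and $-S$ gives $\cF X\in\VV_j$, that is, $X\in\cK_j$. Applying
this with $j=0$ to the weights $L-\cF^*S$, $S\in\VV_0$, and
using~\eqref{eq:jordan}, we obtain~\eqref{eq:LQ}.

\medskip\noindent\textbf{The decomposition.}
The cone $\cK':=\cK_0+\dots+\cK_k$ is closed because $\cK$ is pointed. It
contains $\cP$ by Lemma~\ref{lem:pure}. If $\cK'\ne\cK$, there is
$L\not\succeq0$ that is positive on $\cK'\setminus\{0\}$. Then $L\in\cL$, and
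$\Gamma(L)\not\succeq0$ because $L\succeq\cE^*\Gamma(L)$. So
$\ip{\Gamma(L)}{x}<0$ for some $j$ and some $x\in\cC_j$. The corresponding
minimizer lies in $\cK_j\subset\cK'$ and satisfies $\ip{L}{X}<0$, which is a
contradiction.
\end{proof}

\subsubsection{Equivalence}

Theorems~\ref{th:suff} and~\ref{th:nec} together give the main result.

\begin{corollary}[Converse to Willems' theorem]\label{cor:equiv}
For a reachable cone-preserving system, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item The system has the Willems property.
\item The system has linear required supply.
\item The system is of LQ type.
\end{enumerate}
\end{corollary}

\begin{corollary}[Characterization of symmetric cones]\label{cor:cones}
A proper cone is the state cone of a reachable cone-preserving system with the
Willems property if and only if it is symmetric.
\end{corollary}

\begin{proof}
Necessity is contained in Theorem~\ref{th:nec}. Conversely, let $\cC$ be the
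cone of squares of $\VV$, and put
\[
  \cK:=\{(x,u,w)\in\VV\times\VV\times\R:\
  w+2\ip{u}{S}+\ip{S^2}{x}\ge0\text{ for all }S\in\VV\},
\]
with $\cE(x,u,w)=x$, $\cF(x,u,w)=2u$ and $\cE_0x=(x,0,0)$. This cone is proper,
$\cE\cK\subset\cC$, and (H1) holds. If $(a,x)$ is complementary, then
$\ip{a^2}{x}=0$, and the choice $S=ta$ forces $\ip{u}{a}=0$. So (H2) holds. The
trajectory $(t^2\one,t\one,|\one|^2)$ shows reachability.

A regular weight has the form $\ip{m}{x}+2\ip{l}{u}+rw$ with $r>0$. The choice
$S=l/r$ shows that it is at least $\ip{m-l^2/r}{x}$ on $\cK$. Equality holds at
$u=-(l\circ x)/r$, $w=\ip{l^2}{x}/r^2$, and this point lies in $\cK$ because
$\ip{(S-l/r)^2}{x}\ge0$. Subtracting $\cF^*S$ replaces $l$ by $l-S$. The
minimum in~\eqref{eq:LQ} is thus $\ip{m-(l-S)^2/r}{x}$. The system is of LQ
type with $k=0$, and Theorem~\ref{th:suff} applies.
\end{proof}

Self-duality alone is therefore not enough. For instance, no reachable system
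on the self-dual cone over a regular pentagon has the Willems property. Nor is
homogeneity alone enough.

\subsubsection{Matrix-valued and positive-system corollaries}

\begin{corollary}[Hermitian matrix-valued systems]\label{cor:herm}
Consider a reachable cone-preserving system $E\dot XE^*=\cF(X)$ with
$X\in\HH^{n+m}_{\succeq0}$ and $n\ge2$. It has the Willems property if and only
if
\begin{equation}\label{eq:noisefree}
  \cF(X)=[\,A\ \ B\,]XE^*+EX[\,A\ \ B\,]^*
\end{equation}
for some matrices $A$ and $B$, that is, if and only if it is the second-moment
equation of $\dot x=Ax+Bu$.
\end{corollary}

\begin{proof}
If~\eqref{eq:noisefree} holds, the minimum in~\eqref{eq:LQ} is given by the
Schur complement
\[
  L_1-A^*S-SA-(L_2-SB)L_3^{-1}(L_2-SB)^*,\qquad
  L=\begin{bmatrix}L_1&L_2\\L_2^*&L_3\end{bmatrix}.
\]
So the system is of LQ type.

Conversely, assume the Willems property. The state cone has no ray factor, so
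$\cF\cP=\{0\}$ by Lemma~\ref{lem:pure}. Let $X\in\cK$ and $a\succeq0$ satisfy
$\ip{a}{\cE X}=0$. By~\eqref{eq:min} and~\eqref{eq:rev},
\[
  \ip{Z}{X}-t\ip{a}{\cF X}\ge\ip{\Gamma(Z-t\cF^*a)}{\cE X}
  =\ip{\Gamma(Z)}{\cE X}\qquad(t>0).
\]
With (H2), this gives $\ip{a}{\cF X}=0$. Hence $y^*\cF(zz^*)y=0$ whenever
$y^*Ez=0$.

Write $p=z\otimes\bar y$. Then $y^*\cF(zz^*)y=b(p,p)$ for a Hermitian form $b$,
and $y^*Ez=\ell(p)$ for a linear form $\ell$. For $n\ge2$ the polynomial
$(z,\eta)\mapsto\ell(z\otimes\eta)$ is irreducible. So the smooth part of its
zero set is a connected complex manifold, and the corresponding tensors span
$\ker\ell$. On pairs of points of this manifold, $b$ is holomorphic in one
argument, antiholomorphic in the other, and zero on the diagonal. It therefore
vanishes on $\ker\ell\times\ker\ell$. Hence
$b(p,p)=2\operatorname{Re}\bigl(\mu(p)\overline{\ell(p)}\bigr)$ for a linear
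form $\mu$. Writing $\mu(p)=y^*[\,A\ \ B\,]z$ gives~\eqref{eq:noisefree}.
\end{proof}

\begin{corollary}[Positive systems]
A reachable cone-preserving system with $\cC=\R^n_{\ge0}$ has the Willems
property if and only if $\cK=\cK_1+\dots+\cK_n$, that is, if and only if it is
a superposition of $n$ noninteracting scalar systems.
\end{corollary}

\begin{proof}
Here $\VV_0=\{0\}$ in~\eqref{eq:factors}. Apply Theorems~\ref{th:suff}
and~\ref{th:nec}.
\end{proof}

\begin{example}
Consider the It\^o system $dx_1=u\,dw$, $dx_2=x_1\,dw$. Its second-moment
system is reachable, as the input $u\equiv1$ shows. Take the supply rate
$\mathbb{E}[u^2-2x_1^2+4x_2^2]$, and let $\alpha$ and $\beta$ be the initial
second moments of $x_1$ and $x_2$. The total supply on $[0,t]$ is
\[
  \int_0^t\bigl(1-2(t-s)+2(t-s)^2\bigr)\mathbb{E}[u(s)^2]\,ds
  +2\alpha(t^2-t)+4\beta t .
\]
The kernel is at least $\frac12$, so the supply rate is strictly dissipative on
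every bounded interval. A solution $S\succeq0$ must satisfy $0\le S_{11}\le1$
and $\dot S_{11}\le-2-S_{22}$. No such solution exists when $T>\frac12$.

For $\alpha>0$, the available storage, with the supremum taken over all
horizons, is $\max(\alpha-2\beta,0)^2/(2\alpha)$. It is not linear. The linear
representations in~\cite[Prop.~5.5(d)]{Briat} thus need additional hypotheses
already on the Hermitian cone.
\end{example}

\subsection{Infinite-horizon}\label{sec:inf}

The proof of Lemma~\ref{lem:dom} uses rapidly varying supply rates. We now show
that constant ones already force symmetry, if the required supply is linear and
pure inputs do not act on the state. For $Q\succ0$ let
\[
  V_r^Q(\xi):=\inf\Bigl\{\int_{-T}^0\ip{Z+\cE^*Q}{X}\ :\
  T>0,\ x(-T)=0,\ x(0)=\xi\Bigr\}.
\]
The weight $Z\succ0$ is fixed, and only the state weight $Q$ varies.

\begin{theorem}[Necessity, constant supply rates]\label{th:inf}
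Consider a cone-preserving system with $\cF\cP=\{0\}$. If $V_r^Q$ is finite and
linear on $\inte\cC$ for every $Q\succ0$, then $\cC$ is symmetric.
\end{theorem}

\begin{proof}
Write $V_r^Q(\xi)=\ip{S(Q)}{\xi}$. The map $Q\mapsto S(Q)$ is concave and
nondecreasing. Appending the trajectories~\eqref{eq:test} with
$\bar X\in\inte\cK$ and differentiating gives
\begin{equation}\label{eq:LQpos}
  L_Q:=Z+\cE^*Q-\cF^*S(Q)\succeq0 .
\end{equation}

\medskip\noindent\textbf{Step 1: The optimal closed loop.}
Let $S$ be differentiable at $Q$, and put $\Phi:=DS(Q)^*$. Take
$\xi\in\inte\cC$ and a minimizing sequence $(X_n,x_n)$, extended by zero to
$(-\infty,0]$. The integrals $\int|X_n|$ are bounded, so the $x_n$ are
uniformly bounded. By~\eqref{eq:key}, $\int\ip{L_Q}{X_n}\to0$.

Since $\cF\cP=\{0\}$, compactness gives for each $\varepsilon>0$ a constant
$c_\varepsilon$ with $|\cF X|\le\varepsilon|X|+c_\varepsilon|\cE X|$ on $\cK$.
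The $x_n$ are therefore equicontinuous. After passing to a subsequence, they
converge locally uniformly to a function $x:(-\infty,0]\to\cC$.

Subtract~\eqref{eq:key} for $Q$ from~\eqref{eq:key} for another weight
$Q'\succ0$. By~\eqref{eq:LQpos},
\[
  \Bigl\langle Q'-Q,\int_{-\infty}^tx_n\Bigr\rangle
  \ge\ip{S(Q')-S(Q)}{x_n(t)}-o(1).
\]
Every limit point of $\int_{-\infty}^tx_n$ is thus a supergradient of
$\ip{S(\cdot)}{x(t)}$ at $Q$, and so equals $\Phi x(t)$. Hence
\[
  \int_s^tx=\Phi\bigl(x(t)-x(s)\bigr).
\]
It follows that every $\xi\in\inte\cC$ is in the range of $\Phi$. So $\Phi$ is
invertible, and $x(t)=\exp(tA)\xi$ with $A:=\Phi^{-1}$. In particular,
$\exp(tA)$ preserves $\cC$ for $t\le0$.

\medskip\noindent\textbf{Step 2: Reversibility.}
The closed cone $\{X\in\cK:\ip{L_Q}{X}=0\}$ contains no nonzero pure input, so
$|X|\le c|\cE X|$ on it for some $c$. Take limit points of
$h^{-1}\int_{-h}^0X_n$, first as $n\to\infty$ and then as $h\to0$. This gives
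$X\in\cK$ with
\begin{equation}\label{eq:closed}
  \ip{L_Q}{X}=0,\qquad\cE X=\xi,\qquad\cF X=A\xi .
\end{equation}
By a further limit, such an $X$ exists for every $\xi\in\cC$. Now (H2) and
Proposition~\ref{prop:SV} show that $\exp(tA)$ preserves $\cC$ also for
$t\ge0$. Thus $DS(Q)^{-1}=A^*\in\g$.

\medskip\noindent\textbf{Step 3: A Riccati field.}
For $\xi\in\cC$ and $Y\in\VV$ let
$\mathcal H(Y,\xi):=\min\{\ip{Z-\cF^*Y}{X}:X\in\cK,\ \cE X=\xi\}$. This
function is finite by~\eqref{eq:pen1}, and it is concave in $Y$.
By~\eqref{eq:LQpos} and~\eqref{eq:closed},
\[
  \mathcal H(S(Q),\xi)=-\ip{Q}{\xi}
\]
for almost all $Q\succ0$, and hence for all by continuity. So $S(\cdot)$ is
injective. By invariance of domain, its image $\cO$ is open and connected.
Define $R:\cO\to\VV$ by $R(S(Q)):=-Q$. Then
$\ip{R(\cdot)}{\xi}=\mathcal H(\cdot,\xi)$, so $R$ is concave on balls. The
locally Lipschitz map $S(\cdot)$ sends null sets to null sets. By the chain
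rule, $DR(S(Q))=-DS(Q)^{-1}\in\g$ at almost every point of $\cO$. Thus $R$ is a
reversible Riccati field.

\medskip\noindent\textbf{Step 4: Conclusion.}
Suppose that $\cC$ is not symmetric, and take $u$ and $\beta$ from
Theorem~\ref{th:rigid}(a). The map $R$ also sends null sets to null sets, so
$DS(Q)u=\gamma u$ for almost every $Q$, where $\gamma=-1/\beta$. Here
$\beta\ne0$ because $DR$ is invertible, and $\gamma>0$ because $S(\cdot)$ is
nondecreasing. Hence $S(Q+tu)=S(Q)+t\gamma u$ for $t\ge0$. Letting
$t\to\infty$ in~\eqref{eq:LQpos} gives $\gamma\cF^*u\preceq\cE^*u$. As in the
proof of Theorem~\ref{th:nec}, no trajectory from the origin can enter
$\inte\cC$. This contradicts the finiteness of $V_r^Q$.
\end{proof}

\begin{remark}\label{rem:sharp}
The hypothesis $\cF\cP=\{0\}$ cannot be omitted. On any proper cone, consider
the reachable system $\dot x=u$ with $\cK=\cC\times\cC$. For a supply rate
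$\ip{m}{x}+\ip{z}{u}$ with $m,z\succ0$, the required supply from the origin is
the linear function $\ip{z}{\cdot}$.

The same system shows that Corollary~\ref{cor:cones} needs time-varying supply
rates. A constant supply rate is dissipative uniformly in the horizon exactly
when $m,z\succeq0$, and then $S=0$ is a solution. Finally, the Schur complement
of a regular weight $(m,z)$ exists and equals $m$. So the existence of a Schur
complement alone does not restrict the state cone.
\end{remark}

\section{Discussion}\label{sec:disc}

Optimal control and dissipativity behave differently on cones. A linear
cost-to-go needs a Schur complement, and systems that have one exist on every
proper cone. An exact linear storage test for all time-varying supply rates
also needs the optimal closed loops to preserve the cone backward in time. For
reachable systems, this leaves only scalar systems and LQ systems on the real,
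complex and quaternionic Hermitian cones, the Lorentz cones, and the
exceptional cone.

The results concern the exactness of the test over all supply rates. They are
compatible with its exactness for particular classes, as in the stochastic
bounded real lemma~\cite{Hinrichsen}. For It\^o systems, they concern
dissipativity of the second moment at deterministic terminal times. The
stronger notion based on stopping times is not treated here.

We have not classified jump maps or systems with time-varying dynamics. We also
do not know whether exactness of the test for constant supply rates alone
forces symmetry under a suitably strong controllability assumption.
Remark~\ref{rem:sharp} shows that reachability is not enough for this.

\end{document}
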